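# A Necessary and Sufficient Condition for Scalable Online Stabilization of Unknown Linear Networks of Subexponential Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when an unknown networked linear system can be stabilized online, under adversarial disturbances and communication delay, with input-to-state bounds that do not depend on the number of subsystems. We consider deterministic state feedback over an undirected communication graph of subexponential growth that contains the graph of the dynamics. The parameters of different subsystems range independently over known, uniformly bounded compact sets. Size-independent stabilization is possible if and only if two problems that involve no learning have uniformly bounded values. The first is control with a known model. The second is robust control of a wavefront that moves at the speed of communication, in which each subsystem acts once. We evaluate the second condition for several classes of networks and obtain exact thresholds on the tolerable uncertainty.

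## 1 Introduction

A stability guarantee for a power grid or a vehicle platoon is useful only if it survives the addition of more subsystems. This is hard to arrange when the dynamics must be learned online. For an unstructured unknown system, the worst-case transient is exponential in the state dimension [7].

Yu, Ho and Wierman [16] asked whether network structure removes this dependence. They gave a distributed algorithm for adversarial disturbances and delayed communication, with the goal of a guarantee governed by local quantities. To our knowledge, it has remained unknown which networks admit such a guarantee under any algorithm.

There is an obstruction specific to networks. Suppose a disturbance enters a network at rest, and its physical effect reaches a subsystem together with the first message about it. That subsystem must act before any data about its outgoing couplings exist. It does so only once, but the wave keeps meeting new subsystems, so the errors can multiply. We prove that this is the only obstruction that ignorance of the model creates.

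### 1.1 Contributions

All results concern deterministic state feedback, undirected communication that is at least as fast as the dynamics, and parameter sets that are products over subsystems.

We introduce the *front game*, a robust control problem on an acyclic graph in which each subsystem acts once. On graphs of subexponential growth, a family of unknown networks admits a size-independent input-to-state stability (ISS) bound if and only if the front game and the known-model problem have uniformly bounded values (Theorem 3.2). The same holds on all bounded-degree graphs under uniform finite-impulse-response feasibility. Controllability and convexity are not assumed.

Sufficiency is the harder direction. We turn any policy for the front game into a distributed learning algorithm that needs no disturbance bound (Theorem 4.1). It has a linear gain, and its response decays exponentially in space and time.

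The criterion has three explicit consequences (Section 5).

- If each input acts only on its own subsystem, or the couplings are known, or communication outruns the dynamics, then scalable stabilization with a known model implies scalable stabilization without one.
- On $q$-dimensional grids with an upstream actuator on each link and coupling uncertainty $\pm\delta$, scalable stabilization is possible exactly when $q\delta<1$. The uncertainty in the self-dynamics can have any fixed size.
- On chains with the same coupling sets at every link, the front condition is equivalent to the existence of contractive norms for two systems of the size of one subsystem.

### 1.2 Related work

**Stabilization of unknown systems.** Chen and Hazan [7] identify a system under adversarial noise using inputs of geometrically increasing size. Chen, Ghai, Hazan and Megretski [6] handle an unknown disturbance level by guessing it and restarting when the guess is refuted. We use both ideas. Selection of a consistent model follows [11, 16]. Ho [9] finds the exact minimax value of a scalar problem.

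**Distributed control.** We use the closed-loop responses of system level synthesis (SLS) [1]. The comparison between communication and propagation speeds is classical in the study of convexity [2, 14]. Size-independent ISS is studied in [4], and limits on string stability in [8].

**Learning distributed controllers.** The closest work is [16], which we revisit in Section 5.2. Other results give sufficient conditions under small uncertainty [10], for stable scalar nodes with known couplings [13], or from previously collected data and a small-gain condition [17].

**Limits of feedback.** Li and Shi [12], following Xie and Guo [15], study how much Lipschitz uncertainty a fixed network can tolerate while staying bounded. They also use max-consensus, as our algorithm does. Our question concerns uniformity in the network size.

### 1.3 Notation

Vector norms are $\ell_\infty$ norms, and matrix norms are the induced ones. For a signal, $\|\mathbf w\|=\sup_t\|w(t)\|$. Superscripts index subsystems and matrix blocks. We write $[N]=\{1,\dots,N\}$ and $\mathbb N=\{0,1,\dots\}$.

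## 2 Preliminaries and problem setup

A network has $N$ subsystems on a connected undirected communication graph with distance $d$. Subsystem $i$ obeys

$$x^i(t+1)=\sum_{j:\,d(i,j)\le1}\big(A^{ij}x^j(t)+B^{ij}u^j(t)\big)+w^i(t).\tag{1}$$

Some blocks may be known to vanish, so the graph of the dynamics can be sparser than the communication graph.

Write $z=(x,u)$ and $\Theta=[A\ B]$, and let $\theta^i$ be block row $i$ of $\Theta$. We set $w(-1)=x(0)$, $w(t)=0$ for $t<-1$, and $z(t)=0$ for $t<0$. Then $x(t+1)=\Theta z(t)+w(t)$ for all integers $t$, and $\|\mathbf w\|$ includes the initial state.

**Assumption 1 (Parameter set).** The unknown constant $\Theta$ lies in a known product $\mathcal P=\prod_i\mathcal P^i$ of nonempty compact sets. For some $\kappa\ge1$, we have $\|\Theta\|\le\kappa$ on $\mathcal P$.

**Assumption 2 (Growth).** The subsystems in any ball of radius $k$ own at most $V(k)\in\mathbb N$ coordinates of $z$.

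A *family* is a collection of networks with the same $\kappa$ and $V$. It has *subexponential growth* if $V(k)^{1/k}\to1$. Grids of a fixed dimension, with subsystems of bounded size, are an example.

### 2.1 Information constraints

A *controller* is a collection of deterministic maps that compute $u^i(t)$ from the samples $x^j(t')$ with $t'\le t-d(i,j)$. The maps may be nonlinear and time-varying, and may depend on the graph and on $\mathcal P$. This is the delay model of [16] on an undirected graph. It allows arbitrary messages that travel one link per step.

A controller is *quiet* if $u^i(t)=0$ whenever all the samples available to it vanish.

### 2.2 Stability

**Definition 2.1.** A family is *scalably stabilizable* if there are $W>0$, $\beta\in\mathcal{KL}$ and $\alpha\in\mathcal K$ such that each network has a controller satisfying

$$\|z(t)\|\le\beta(\|x(0)\|,t)+\alpha\Big(\sup_{t'\ge0}\|w(t')\|\Big)$$

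for all $\Theta\in\mathcal P$, all $t\ge0$ and all $\|\mathbf w\|\le W$.

We say that a controller *achieves* $\gamma$ for $\Theta$ if it is quiet and $\|\mathbf w\|\le1$ implies $\|\mathbf z\|\le\gamma$. The *known-model gain* $\gamma_{\rm kn}$ of a network is the infimum of those $\gamma$ that can be achieved for each $\Theta\in\mathcal P$ by a controller depending on $\Theta$.

### 2.3 Algorithm preliminaries

As in SLS [1], a *response* for $\Theta$ is a sequence of matrices with

$$\Phi^x[0]=I,\qquad \Phi^x[k+1]=A\Phi^x[k]+B\Phi^u[k],\tag{2}$$

whose blocks $\Phi^x[k]^{ij}$ and $\Phi^u[k]^{ij}$ vanish for $d(i,j)>k$.

A sequence $\psi$ is an *envelope* if every $\Theta\in\mathcal P$ has a response whose entries at step $k$ are at most $\psi(k)$ in absolute value. The norms of $\Phi^x[k]$ and $\Phi^u[k]$ are then at most

$$\varphi(k):=V(k)\psi(k).$$

Feasibility of the finite-impulse-response synthesis in [16], with a uniform horizon and uniformly bounded solutions, gives a finitely supported envelope.

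## 3 Scalable stabilization and wavefronts

### 3.1 The front game

A *front* is a map $s:[N]\to\mathbb N$ with $|s_i-s_j|\le d(i,j)$. One can think of $s_i$ as the time at which a wave reaches $i$.

We call $j$ an *ancestor* of $i$, written $j\preceq i$, if $s_i-s_j=d(i,j)$. This relation is a partial order. An ancestor at distance one is a *parent*, written $j\to i$. The *front system* is

$$\xi^i=\sum_{j\to i}\big(A^{ij}\xi^j+B^{ij}\nu^j\big)+\omega^i,\qquad \nu^i=\pi^i\big((s_j,\xi^j)_{j\preceq i}\big).\tag{3}$$

It is solved in order of increasing $s_i$. The *policy* $\pi^i$ sees which subsystems are ancestors of $i$, together with their times and states. It sees nothing else about $s$, $\Theta$ or $\omega$.

**Definition 3.1.** The *front gain* $\gamma_{\rm fr}$ is the infimum of those $\gamma$ for which a single policy ensures $\|(\xi,\nu)\|\le\gamma$ for all fronts, all $\Theta\in\mathcal P$ and all $\|\omega\|\le1$.

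Each $\theta^i$ enters (3) once, so nothing learned about it can be reused. The blocks $A^{ii}$ and $B^{ii}$ do not enter at all.

### 3.2 Characterization

**Theorem 3.2.** Under Assumptions 1 and 2, consider a family that has subexponential growth or a common finitely supported envelope. The following are equivalent.

**(a)** The family is scalably stabilizable.

**(b)** There is a $\gamma$ such that each network has a controller with $\|\mathbf z\|\le\gamma\|\mathbf w\|+b$ for all $\Theta\in\mathcal P$ and all bounded $\mathbf w$. The offset $b$ may depend on the network.

**(c)** Both $\gamma_{\rm kn}$ and $\gamma_{\rm fr}$ are bounded over the family.

**(d)** There are $\Gamma$ and $\rho\in(0,1)$ such that each network has a controller satisfying, for all $\Theta\in\mathcal P$, $\mathbf w$, $i$ and $t\ge0$,

$$\|z^i(t)\|\le\Gamma\max\big\{\rho^k\|w^j(t-1-k)\| : d(i,j)\le k\le t\big\}.\tag{4}$$

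*Proof.* We use three lemmas, proved in Appendix A. The first normalizes the guarantee.

**Lemma 3.3.** If (a) or (b) holds, there is a $\gamma'$ such that each network has one controller achieving $\gamma'$ for all $\Theta\in\mathcal P$.

The second shows that every quiet controller plays the front game.

**Lemma 3.4.** If one controller achieves $\gamma$ for all $\Theta$ in a set $\mathcal S\subseteq\mathcal P$, then one policy ensures $\|(\xi,\nu)\|\le\gamma$ for all fronts, all $\Theta\in\mathcal S$ and all $\|\omega\|\le1$.

The third extracts linear responses from possibly nonlinear controllers.

**Lemma 3.5.** If $\gamma>\gamma_{\rm kn}$, then $\psi(k)=\gamma\,(1+1/(\kappa\gamma))^{-k}$ is an envelope.

Clearly (d) implies (a) and (b). Each of these implies (c), by Lemmas 3.3 and 3.4. Under (c), the family has a common envelope with $\varphi(k)\to0$, either by hypothesis or by Lemma 3.5 and subexponential growth. Theorem 4.1 below then gives (d). ∎

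Statement (b) shows that bounded experiments performed in advance do not remove the front condition, because a larger disturbance can mask them. The theorem does not address bounds of the form $\Gamma W$ for one known $W$, which need not vanish with the disturbance and are weaker than ISS.

## 4 Learning behind the front

Fix $\gamma>\gamma_{\rm fr}$ and a policy $\pi$ that ensures the bound $\gamma$. We clip its outputs to $[-\gamma,\gamma]$, which does not affect its guarantee. Fix also an envelope with $\varphi(k)\to0$.

The difficulty is that an identification experiment launches a new wave, which can corrupt the experiments of other subsystems. We organize the subsystems by *age*, the time since they last raised their guess of the disturbance size. Signals never pass from a higher age to a lower one, and signals of equal age obey a copy of the front system. Running $\pi$ separately at each age therefore contains the waves while learning takes place.

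Let $\bar\varphi=\max_k\varphi(k)\ge1$. Choose integers $H,h\ge1$ and $D>h$, and define the other constants, in the following order:

$$\begin{aligned}
&\varphi(H)\le\tfrac12,\qquad g=6\bar\varphi H\kappa^H;\\
&\varphi(h)\le\tfrac1{8\kappa g},\qquad R=h+1,\qquad \varepsilon=\tfrac1{12gh\bar\varphi};\\
&\mu=1+\tfrac1{2\kappa\gamma},\qquad K=8\kappa\gamma,\qquad C=V(R)K^{3R};\\
&\Lambda:=\mu^{D-1}/(4\kappa)\ge(1+C)^R/\varepsilon;\\
&\chi=V(2R),\qquad L_0=\chi D+2R,\qquad L=L_0+R+4H;\\
&\Gamma_0=\gamma K^L\mu^{D-1},\qquad \Gamma_1=2g(1+2h\kappa^h+2\bar\varphi\Gamma_0),\qquad Q=\bar\varphi\Gamma_1.
\end{aligned}$$

These depend only on $\kappa,V,\psi$ and $\gamma$. Note that $\Lambda\ge\gamma\ge1$.

> **Algorithm 1** (subsystem $i$ at time $t$)
>
> 1. LEVEL: Observe $x^i(t)$ and update the level $M$ and age $a$. If $M=0$, set $u^i(t)=0$ and skip the remaining steps.
> 2. SHIELD: If $a<L$, apply (6) and any scheduled pulse.
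> 3. CONSIST: If $a=L_0$, select and transmit a model $\hat\theta^i$.
> 4. CONTROL: If $a\ge L$, apply (7).

### 4.1 LEVEL: Guessing the disturbance size

Start from $M^i(-1)=0$. The *level* $M^i(t)$ is the least element of $\{0\}\cup\{Q^m:m\in\mathbb Z\}$ that is at least $\|x^i(t)\|/\Gamma_1$ and at least $M^j(t-1)$ for every $j$ with $d(i,j)\le1$. Thus

$$M^j(t-k)\le M^i(t)\quad\text{whenever } d(i,j)\le k.\tag{5}$$

The *age* is zero when the level changes and otherwise increases by one per step.

### 4.2 SHIELD: Containing the waves

Define the scale

$$\sigma_a(t)=K^{a+1}\mu^{D-1-(t\bmod D)}.$$

Suppose $i$ has level $M>0$ and age $a<L$ at time $t$. Put $t_j=t-d(i,j)$. Let $J$ consist of those $j$ with $d(i,j)\le t\bmod D$ that had level $M$ and age $a$ at time $t_j$. Subsystem $i$ applies

$$u^i(t)=M\sigma_a(t)\,\pi^i\bigg(\Big(t_j\bmod D,\ \frac{x^j(t_j)}{M\sigma_a(t_j)}\Big)_{j\in J}\bigg).\tag{6}$$

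Pulses are added to (6) as follows. Color the input coordinates with $\{0,\dots,\chi-1\}$ so that distinct coordinates of one color have owners more than $2R$ apart. A greedy coloring does this. The *pulse times* are $t\equiv-1\pmod D$. At such a time, if $i$ owns a coordinate of color $\lfloor t/D\rfloor\bmod\chi$, it adds $M\Lambda K^{a+1}$ to that coordinate.

The scale shrinks between pulse times. This forces the remains of one pulse to be small before the next is fired.

### 4.3 CONSIST: Selecting a model

At age $L_0$, subsystem $i$ chooses $\hat\theta^i\in\mathcal P^i$ to minimize

$$\max_{t-L_0\le t'<t}\|x^i(t'+1)-\hat\theta^iz(t')\|.$$

It transmits this model, tagged with its level.

### 4.4 CONTROL: Model-based control

At age $a\ge L$, with $k=t\bmod H$, subsystem $i$ applies

$$u^i(t)=\sum_{j:\,d(i,j)\le k}\hat\Phi^u[k]^{ij}\,x^j(t-k).\tag{7}$$

Block column $j$ of $\hat\Phi[0],\dots,\hat\Phi[H]$ is the least-Euclidean-norm solution of (2) up to step $H$, subject to the support and envelope constraints. It is computed from the models tagged with the current level $M$.

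This convex program involves only the $\hat\theta^l$ with $d(l,j)\le H$. It is feasible because these rows extend to a member of the product $\mathcal P$.

The required models arrive in time. If $d(l,i)=\tau\le2H$, then (5) shows that $l$ has level exactly $M$ throughout $[t-a+\tau,\,t-\tau]$. This interval has length at least $L-4H\ge L_0$.

Each subsystem thus stores a bounded number of real variables and uses messages from a bounded neighborhood. Levels are relayed from neighbor to neighbor.

### 4.5 Stability guarantee

**Theorem 4.1.** Let Assumptions 1 and 2 hold, let $\gamma>\gamma_{\rm fr}$, and let $\psi$ be an envelope with $V(k)\psi(k)\to0$. Then Algorithm 1 ensures $\|\mathbf z\|\le Q^2\|\mathbf w\|$ for every $\Theta\in\mathcal P$.

Moreover, put $\rho^{-1}=1+1/(2\kappa Q^2)$. If the algorithm is given $\rho^{-t}x(t)$ and its output is multiplied by $\rho^t$, then (4) holds with $\Gamma=2Q^2$.

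*Proof.* We show that no level exceeds the first one that covers the true disturbance. The three lemmas below are proved in Appendix B.

First, whatever the disturbance,

$$\|z^i(t)\|\le QM^i(t).\tag{8}$$

Indeed, $\|x^i(t)\|\le\Gamma_1M^i(t)$ by definition. Inputs from SHIELD are at most $\Gamma_0M^i(t)$, by clipping. Inputs from CONTROL are at most $\bar\varphi\Gamma_1M^i(t)$, by (5).

If $\mathbf w=0$, all signals vanish. Otherwise, for bounded $\mathbf w$, let $M_\star$ be the least power of $Q$ with $M_\star\ge\|\mathbf w\|$. Consider the modified process in which levels are capped at $M_\star$. We will show that the cap is never active. The modified process then equals the actual one, and (8) gives $\|\mathbf z\|\le QM_\star\le Q^2\|\mathbf w\|$.

Measure signals in units of $M_\star$, so that $\|\mathbf w\|\le1$. If no subsystem reaches level 1, the cap is inactive. Otherwise all subsystems reach it, by (5), and their arrival times $s_i$ form a front. Write $a^i(t)=t-s_i$, allowing negative values. Then

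$$a^j(t-k)\le a^i(t)\ \text{ if } d(i,j)\le k,\qquad \|z^i(t)\|\le1\ \text{ if } a^i(t)<0.\tag{9}$$

The second claim holds because (8) remains valid below the cap.

**Lemma 4.2 (Containment).** If $0\le a=a^i(t)<L$, then $\|x^i(t)\|\le\gamma\sigma_a(t)$. Consequently, $\|z^i(t)\|\le\Gamma_0$ whenever $a^i(t)<L$.

Let $\hat\Theta\in\mathcal P$ collect the models tagged with level 1. Put

$$\Delta=\hat\Theta-\Theta=[\Delta_A\ \Delta_B],\qquad E_0=\Delta_B,\qquad E_k=\Delta_AA^{k-1}B\quad(k\ge1).$$

Without controllability, $\Delta$ need not be small. It is small in the directions that the inputs excite.

**Lemma 4.3 (Identification).** For $0\le k\le h$, we have $\|E_k\|\le\varepsilon$.

This partial accuracy suffices.

**Lemma 4.4 (Closed loop).** For all $t$, we have $\|z(t)\|\le\Gamma_1$.

By Lemma 4.4, the level update never asks for a value above 1. The cap is inactive, which proves the first assertion.

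For the second, let $\tilde z(t)=\rho^{-t}z(t)$. This is a closed-loop trajectory of Algorithm 1 for $\Theta$ with disturbance

$$\tilde w(t)=(\rho^{-1}-1)\Theta\tilde z(t)+\rho^{-t-1}w(t).$$

Put $\tilde Z=\max_{t'\le t}\|\tilde z(t')\|$. The first assertion and causality give

$$\tilde Z\le\tfrac12\tilde Z+Q^2\max_{t'<t}\rho^{-t'-1}\|w(t')\|.$$

Hence $\|z(t)\|\le2Q^2\max_{0\le k\le t}\rho^k\|w(t-1-k)\|$. Finally, both the plant and the controller propagate by at most one link per step. So $z^i(t)$ is unchanged if we set $w^j(t-1-k)=0$ whenever $d(i,j)>k$. This gives (4). ∎

## 5 Examples

### 5.1 When the known-model condition suffices

A *coupling path* is a sequence of distinct subsystems $i_0,\dots,i_r$ in which no pair $(A^{i_ki_{k-1}},B^{i_ki_{k-1}})$ vanishes identically on $\mathcal P$.

**Corollary 5.1.** Suppose a family as in Theorem 3.2 satisfies one of the following.

1. $B^{ij}=0$ for all $i\ne j$ and all $\Theta\in\mathcal P$.
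2. The blocks $A^{ij},B^{ij}$ with $i\ne j$ are known.
3. For some fixed $r\ge1$, every coupling path of length $r$ has $d(i_0,i_r)<r$.

Then it is scalably stabilizable if and only if $\gamma_{\rm kn}$ is bounded over the family.

*Proof.* In case 1, $\xi$ does not depend on the policy. Applying Lemma 3.4 to each singleton $\{\Theta\}$ shows that the zero policy gives $\gamma_{\rm fr}\le\gamma_{\rm kn}$. In case 2, (3) does not depend on $\Theta$, so one singleton gives the same inequality.

In case 3, the zero policy gives $\xi=A_s\xi+\omega$, where $A_s$ keeps the parent blocks of $A$. Chains of parents are shortest paths, so $A_s^r=0$. Thus $\gamma_{\rm fr}\le\sum_{k<r}\kappa^k$. ∎

### 5.2 Link actuation: an exact threshold

Let the states be scalar, and let subsystem $j$ own an input $u^{ij}$ for each $i$ with $d(i,j)\le1$:

$$x^i(t+1)=\sum_{j:\,d(i,j)\le1}\big(A^{ij}x^j(t)+u^{ij}(t)\big)+w^i(t),\qquad |A^{ij}-\bar A^{ij}|\le\delta^{ij}.\tag{10}$$

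With a known model, $u^{ij}=-A^{ij}x^j$ cancels the dynamics in one step without communication. So there is a finitely supported envelope.

Give the step from $j$ to $i$ the weight $\delta^{ij}$, and give a path the product of its step weights. Let $G_i$ be the total weight of all shortest paths that end at $i$, from any starting point. The trivial path has weight 1.

**Proposition 5.2.** For (10), we have $\max_iG_i\le\gamma_{\rm fr}\le\kappa\max_iG_i$. Hence a family of such networks is scalably stabilizable if and only if the $G_i$ are uniformly bounded.

*Proof.* The policy $\nu^{ij}=-\bar A^{ij}\xi^j$ gives $|\xi^i|\le1+\sum_{j\to i}\delta^{ij}|\xi^j|$. Chains of parents are shortest paths, so $|\xi^i|\le G_i$. This proves the upper bound.

For the lower bound, fix any policy and any $i$, and take $s_j=N-d(j,i)$. The chains of parents ending at $i$ are then exactly the shortest paths ending at $i$.

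Choose the parameters and disturbances in order of increasing $s$. On reaching $l$, the number $y=\sum_{j\to l}(\bar A^{lj}\xi^j+\nu^{lj})$ is already determined. Choose $A^{lj}-\bar A^{lj}=\pm\delta^{lj}$ and $\omega^l=\pm1$ so that the remaining terms of $\xi^l$ agree in sign with each other and with $y$. Then $|\xi^l|\ge1+\sum_{j\to l}\delta^{lj}|\xi^j|$, and so $|\xi^i|\ge G_i$. ∎

Consider the grids $[n]^q$, $n\ge1$, with $\delta^{ij}=\delta$ for $i\ne j$. A shortest path is monotone in each coordinate, so at most $2^qq^k$ of length $k$ end at a given vertex. At a corner there are $q^k$ of them when $k<n$. Therefore **these grids are scalably stabilizable if and only if $q\delta<1$**.

*Comparison with previous results.* Theorem 4.4 of [16] states an ISS bound whose displayed constant involves only local quantities. Take $q=1$, $\bar A=0$ and $\delta=2$ above. The parameter set is a convex compact product, every model is controllable, and every model has a decentralized deadbeat controller. Yet Lemmas 3.3 and 3.4 and Proposition 5.2 force

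$$\beta(W,0)+\alpha(W)\ge(2^N-1)W$$

for every controller.

The assumptions of [16] therefore do not suffice for a size-independent bound. The constants suppressed in that theorem include the diameter of the global parameter set and a global Frobenius norm bound, both of which grow with $N$ here. Theorem 3.2 identifies the additional hypothesis that is needed.

### 5.3 Chains

Consider path graphs of all lengths, with subsystems of equal dimensions. Suppose the possible values of $(A^{i,i-1},B^{i,i-1})$ form a fixed set $\mathcal S^+$, and those of $(A^{i,i+1},B^{i,i+1})$ form a fixed set $\mathcal S^-$.

Call a set $\mathcal S$ *contractive* if there are a norm $|\cdot|_*$ and constants $\lambda<1$ and $c$ with the following property. For every $\xi$ there is a $\nu$ with $\|\nu\|\le c|\xi|_*$ such that

$$|F\xi+F'\nu|_*\le\lambda|\xi|_*\quad\text{for all }(F,F')\in\mathcal S.$$

This is a classical condition for robust stabilization of a system whose parameters change arbitrarily in time [5].

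**Proposition 5.3.** The front gain is bounded over all chain lengths if and only if both $\mathcal S^+$ and $\mathcal S^-$ are contractive.

*Proof.* Suppose both sets are contractive. A subsystem whose only parent is on its left uses the law for $\mathcal S^+$, and symmetrically for the right. All others use zero.

A subsystem without parents has $\|\xi\|\le1$. If it is the only parent of another, that one has $\|\xi\|\le\kappa+1$. Along the rest of a run of subsystems with one parent each, $|\xi^{\rm next}|_*\le\lambda|\xi|_*+|\omega|_*$, which is uniformly bounded. A subsystem with two parents has no children and adds only one further step.

For the converse we use the reachability recursion of [3]. Let $\gamma$ exceed all the front gains, and let $\mathbb B$ denote the unit ball. Put $X_0=\gamma\mathbb B$ and

$$X_{k+1}=\{\xi\in\gamma\mathbb B:\ \exists\,\|\nu\|\le\gamma\ \ \forall(F,F')\in\mathcal S^+,\ \ F\xi+F'\nu+\mathbb B\subseteq X_k\}.$$

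These sets are compact, convex, symmetric and decreasing. For the front $s_i=i$, backward induction shows that every value of $\xi^{N-k}$ attainable under a policy ensuring $\gamma$ lies in $X_k$. Since $\xi^1=\omega^1$, we get $\mathbb B\subseteq X_{N-1}$ for all $N$.

Hence $X=\bigcap_kX_k$ is the unit ball of a norm $|\cdot|_*$. By compactness, each $\xi\in X$ has a $\nu$ with $\|\nu\|\le\gamma$ and $F\xi+F'\nu+\mathbb B\subseteq X$ throughout $\mathcal S^+$. Since $X/\gamma\subseteq\mathbb B$, this gives $|F\xi+F'\nu|_*\le1-1/\gamma$. Scaling shows that $\mathcal S^+$ is contractive. The argument for $\mathcal S^-$ is symmetric. ∎

Constant unknown couplings along a chain thus act on the front as arbitrarily time-varying parameters act on a single plant.

## 6 Concluding remarks

Under the hypotheses of Theorem 3.2, scalable stabilization of an unknown network separates into known-model control and robust control of the wavefront. A bounded number of steps behind the front, enough can be learned to use a model-based controller.

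The constants in Theorem 4.1 are independent of $N$ but very large, and we do not claim that Algorithm 1 is practical. Their best dependence on $\gamma_{\rm kn}$ and $\gamma_{\rm fr}$ remains open. So do the cases of directed communication, parameters shared between subsystems, and general graphs of exponential growth.

## References

1. J. Anderson, J. C. Doyle, S. H. Low and N. Matni. System level synthesis. *Annual Reviews in Control* 47, 2019.
2. B. Bamieh and P. G. Voulgaris. A convex characterization of distributed control problems in spatially invariant systems with communication constraints. *Systems & Control Letters* 54, 2005.
3. D. P. Bertsekas. Infinite-time reachability of state-space regions by using feedback control. *IEEE Trans. Automatic Control* 17, 1972.
4. B. Besselink and S. Knorn. Scalable input-to-state stability for performance analysis of large-scale networks. *IEEE Control Systems Letters* 2, 2018.
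5. F. Blanchini. Ultimate boundedness control for uncertain discrete-time systems via set-induced Lyapunov functions. *IEEE Trans. Automatic Control* 39, 1994.
6. X. Chen, U. Ghai, E. Hazan and A. Megretski. Robust online control with model misspecification. arXiv:2107.07732.
7. X. Chen and E. Hazan. Black-box control for linear dynamical systems. *COLT*, 2021.
8. A. Farnam and A. Sarlette. Towards a comprehensive impossibility result for string stability. arXiv:1804.04858.
9. D. Ho. Consistent model chasing is minimax optimal: the exact value of scalar adversarial adaptive control under large parametric uncertainty. arXiv:2608.13651.
10. D. Ho and J. C. Doyle. Scalable robust adaptive control from the system level perspective. *ACC*, 2019.
11. D. Ho, H. Le, J. Doyle and Y. Yue. Online robust control of nonlinear systems with large uncertainty. *AISTATS*, 2021.
12. B. Li and G. Shi. Feedback capacity over networks. arXiv:1701.03186.
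13. V. Renganathan, A. Rantzer and O. Kjellqvist. Distributed adaptive control for uncertain networks. arXiv:2310.17364.
14. M. Rotkowitz and S. Lall. A characterization of convex problems in decentralized control. *IEEE Trans. Automatic Control* 50, 2005.
15. L.-L. Xie and L. Guo. How much uncertainty can be dealt with by feedback? *IEEE Trans. Automatic Control* 45, 2000.
16. J. Yu, D. Ho and A. Wierman. Online adversarial stabilization of unknown networked systems. *Proc. ACM Meas. Anal. Comput. Syst.* 7(1), Article 26, 2023. arXiv:2203.02630.
17. M. Zaker, A. Mironchenko, A. Nejati and A. Lavaei. Data-driven global stabilization of unknown infinite networks. arXiv:2604.11024.

## Appendix A. Proofs for Section 3

**Proof of Lemma 3.3.** Write $\mathbf u=\mathcal U(\mathbf x)$ for the given controller. Under (a), $\mathbf w=0$ forces $\mathbf z=0$, so $\mathcal U$ is quiet. The controller $\mathbf x\mapsto\mathcal U(W\mathbf x)/W$ achieves $(\beta(W,0)+\alpha(W))/W$.

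Under (b), fix $\Theta_0\in\mathcal P$ and let $\mathbf z_0$ be its closed-loop trajectory for $\mathbf w=0$. Then $\|\mathbf z_0\|\le b$. With $S=1+b$, the controller

$$\mathbf x\mapsto\big(\mathcal U(\mathbf x_0+S\mathbf x)-\mathbf u_0\big)/S$$

respects the delays and is quiet.

Let $\mathbf z$ be its trajectory for $\Theta$ and $\|\mathbf w\|\le1$. Then $\mathbf z_0+S\mathbf z$ is the trajectory of $\mathcal U$ for $\Theta$ with disturbance $S\mathbf w+(\Theta_0-\Theta)\mathbf z_0$. Therefore $S\|\mathbf z\|\le\gamma(S+2\kappa b)+2b$, and so $\|\mathbf z\|\le\gamma(1+2\kappa)+2$. ∎

**Proof of Lemma 3.4.** Define $\pi^i((s_j,\xi^j)_{j\preceq i})$ to be the controller's output $u^i(s_i)$ when $x^j(s_j)=\xi^j$ for $j\preceq i$ and all other available samples vanish.

Given $s$, $\Theta$ and $\omega$, run the closed loop with $w^i(s_i-1)=\omega^i$ and no other disturbance. We claim that $z^i(t)=0$ for $t<s_i$, by induction on $t$. If $t<s_i$, then $t-1<s_j$ whenever $d(i,j)\le1$, so $x^i(t)=0$. Every sample available to $i$ has time at most $t-d(i,j)<s_j$, so it vanishes. Quietness gives $u^i(t)=0$.

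It follows that only parents contribute to $x^i(s_i)$. Also, the only samples available to $i$ at time $s_i$ that can be nonzero are $x^j(s_j)$ with $j\preceq i$. Hence $(\xi^i,\nu^i)=z^i(s_i)$ is the solution of (3), and it is bounded by $\gamma$. ∎

**Proof of Lemma 3.5.** Fix $\Theta$ and a controller achieving $\gamma$ for it. Put $\eta=1/(\kappa\gamma)$. Let $x(0)$ be a coordinate vector belonging to subsystem $j$, and let $w(t)=\eta\Theta z(t)$ for $t\ge0$. By causality and induction, $\|z(t)\|\le\gamma$ and $\|w(t)\|\le1$ for all $t$.

Since $x(t+1)=(1+\eta)\Theta z(t)$, the sequence $(1+\eta)^{-k}z(k)$ is a column solution of (2) bounded by $\psi(k)$. The induction in the previous proof, with $s_i=d(i,j)$, shows that $z^i(k)=0$ for $k<d(i,j)$. Assembling the columns gives the response. ∎

## Appendix B. Proofs for Section 4

Throughout, we work with the capped process in units of $M_\star$.

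**Proof of Lemma 4.2.** Apart from a pulse, the input at age $a$ is at most $\gamma\sigma_a(t)$, by clipping. We prove the state bound by induction on $t$, for all subsystems and all ages in $[0,L)$ at once.

Fix $i$ with $a^i(t)=a$, and let $k=t\bmod D$. Define the front

$$s'_j=\max\{s_j+a-(t-k),\,0\}.$$

Then $s'_i=k$. The ancestors of $i$ in $s'$ are the $j$ with $d(i,j)\le k$ and $s_j=s_i-d(i,j)$. This is exactly the set $J$ in (6). For $j\in J$ we have $t_j=s_j+a$ and $s'_j=t_j\bmod D$.

For $j\in J$, put $\xi^j=x^j(t_j)/\sigma_a(t_j)$, and let $\nu^j$ be the value of $\pi^j$ computed at time $t_j$. By the same identification applied to $j$, this is the value that $\pi$ prescribes for the front $s'$. Define $\omega^j$ so that (3) holds.

It suffices to show that $\|\omega^j\|\le1$ on $J$. Indeed, $J$ is closed under taking ancestors, so we may extend $\omega$ by zero and use the guarantee of $\pi$ to get $\|\xi^i\|\le\gamma$.

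*Case $s'_j=0$.* Here $j$ has no parents, so $\omega^j=\xi^j$. We have $t_j-1\equiv-1\pmod D$. By (9) and the induction hypothesis, every $l$ with $d(l,j)\le1$ satisfies

$$\|z^l(t_j-1)\|\le(\gamma+\Lambda)K^{a+1}\le2\Lambda K^{a+1}.$$

Therefore $\|x^j(t_j)\|\le2\kappa\Lambda K^{a+1}+1\le4\kappa\Lambda K^{a+1}=\sigma_a(t_j)$.

*Case $s'_j\ge1$.* Now $t_j-1$ is not a pulse time, and $\sigma_a(t_j-1)=\mu\sigma_a(t_j)$. Among the $l$ with $d(l,j)\le1$, those of age $a$ at time $t_j-1$ are exactly the parents of $j$. For them,

$$z^l(t_j-1)=\mu\sigma_a(t_j)\,(\xi^l,\nu^l),\qquad\|(\xi^l,\nu^l)\|\le\gamma.$$

The others have age at most $a-1$. By the induction hypothesis or (9), they satisfy $\|z^l(t_j-1)\|\le\gamma\mu\sigma_a(t_j)/K$. Dividing (1) by $\sigma_a(t_j)\ge K$ gives

$$\|\omega^j\|\le(\mu-1)\kappa\gamma+\frac{\kappa\gamma\mu}{K}+\frac1K\le\frac12+\frac3{16}+\frac18<1.$$

This proves the state bound. The bound by $\Gamma_0$ follows from it, the input bound, and (9). ∎

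**Proof of Lemma 4.3.** Unrolling (1) gives, for any integer $t_0$ and any $k\ge0$,

$$\Delta z(t_0+k)=\Delta_AA^kx(t_0)+\sum_{l=0}^kE_{k-l}u(t_0+l)+\sum_{l=0}^{k-1}\Delta_AA^{k-1-l}w(t_0+l).\tag{11}$$

For $k\le h$, the last sum is at most $2h\kappa^h$, and the matrices $\Delta_AA^k$ and $E_k$ have norm at most $2\kappa^R$. Block row $i$ of (11) involves only the ball of radius $R$ about $i$.

Fix $i$ and an input coordinate $c$ owned in this ball, with coordinate vector $e_c$. Pulse times for the color of $c$ recur every $\chi D$ steps. Choose one, $t_0$, with $a:=a^i(t_0)\in[R,R+\chi D)$.

During $[t_0,t_0+h]$, all ages in the ball lie in $[a-R,\,a+R+h]\subset[0,L)$. So coordinate $c$ receives a pulse of size

$$p\ge\Lambda K^{a-R+1}\ge\Lambda.$$

By the coloring and $D>h$, this is the only pulse in the ball during that interval. Lemma 4.2 and clipping give two bounds in the ball:

- At time $t_0$, all signals other than the pulse are at most $\gamma K^{a+R+1}\le\gamma K^{2R}p/\Lambda$.
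- At times $t_0+1,\dots,t_0+h$, all inputs are at most $\gamma K^{a+2R}\mu^{D-1}\le K^{3R}p$.

Since $a+h<L_0$, the transitions at times $t_0,\dots,t_0+h$ are among those used to select $\hat\theta^i$. The true parameter has residual at most 1 on all the transitions used, so the minimizer does too. Hence $\|(\Delta z(t_0+k))^i\|\le2$ for $k\le h$.

Isolating the pulse in (11) and dividing by $p$ gives

$$\|(E_ke_c)^i\|\le\frac{2+2h\kappa^h+4\kappa^R\gamma K^{2R}}{\Lambda}+K^{3R}\sum_{l<k}\|E_l\|\le K^{3R}\Big(\frac1\Lambda+\sum_{l<k}\|E_l\|\Big).$$

The last step uses $2+2h\kappa^h\le K^R$ and $4\kappa^R\gamma\le K^R/2$.

Block row $i$ of $E_k$ has at most $V(R)$ nonzero columns. Thus $\|E_k\|\le C\big(1/\Lambda+\sum_{l<k}\|E_l\|\big)$. By induction on $k\le h$,

$$\frac1\Lambda+\sum_{l\le k}\|E_l\|\le\frac{(1+C)^{k+1}}{\Lambda}\le\varepsilon.\qquad∎$$

**Proof of Lemma 4.4.** Fix $T\ge0$ and let $Z=\max_{t\le T}\|z(t)\|$, which is finite. We view the trajectory as a perturbed closed loop of the single model $\hat\Theta$:

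$$x(t+1)=\hat\Theta z(t)+\hat w(t),\qquad u(t)=\hat\Phi^u[k]\,x(t-k)+v(t),\qquad k=t\bmod H.$$

Here $\hat w=w-\Delta z$, and the second equation defines $v$.

*Bound on $v$.* If $a^i(t)\ge L$, then $v^i(t)=0$. Otherwise, by (9), every state entering block row $i$ of $\hat\Phi^u[k]x(t-k)$ has age less than $L$. Lemma 4.2 gives $\|v^i(t)\|\le(1+\bar\varphi)\Gamma_0\le2\bar\varphi\Gamma_0$.

*Bound on $\hat w$.* Let $\Phi$ be a response for the true $\Theta$ within the envelope. By (2),

$$\Delta_AA^h=\Delta_A\Phi^x[h]-\sum_{l=0}^{h-1}E_{h-l}\Phi^u[l].$$

Use this and Lemma 4.3 in (11), with $k=h$ and $t_0=t-h$. For $t\le T$ we obtain

$$\|\Delta z(t)\|\le\big(2\kappa\varphi(h)+h\varepsilon\bar\varphi+(h+1)\varepsilon\big)Z+2h\kappa^h\le\frac Z{2g}+2h\kappa^h.$$

So up to time $T$, both $\hat w$ and $v$ are bounded by

$$\bar e=\frac Z{2g}+1+2h\kappa^h+2\bar\varphi\Gamma_0.$$

*The nominal loop.* For $0\le k\le H$ and $0\le nH\le nH+k\le T$, equation (2) for $\hat\Theta$ gives

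$$\|x(nH+k)-\hat\Phi^x[k]x(nH)\|\le\sum_{l<k}\kappa^l(\kappa+1)\bar e\le2H\kappa^H\bar e.$$

Since $\|\hat\Phi^x[H]\|\le\frac12$ and $\|x(0)\|\le\bar e$, induction gives $\|x(nH)\|\le4H\kappa^H\bar e$. The intermediate states and all inputs are then at most $6\bar\varphi H\kappa^H\bar e=g\bar e$.

Hence $Z\le g\bar e=Z/2+\Gamma_1/2$, so $Z\le\Gamma_1$. As $T$ was arbitrary, the lemma follows. ∎
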